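\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\newcommand{\re}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ve}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{\sc On the Observation Regions that Guarantee a Nash Equilibrium in the Hierarchic Control of Heat Equations in $\re^N$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask where the followers in a Stackelberg--Nash game for a heat equation in $\re^N$ may measure their terminal error, if the Nash equilibrium is to exist and be unique for all weights. The followers' control regions are bounded and smooth, with disjoint closures. For bounded potentials and short times, it suffices that each follower observe only its own control region. One leader control then approximates a given $H^1$ target for all weights at once. For $N\ge2$, zero potentials and regions with connected complement, nothing more can be allowed. For every time and every large weight $\alpha_1$, existence and uniqueness are destroyed when the first follower also observes a suitable set of measure $O(1/\alpha_1)$, which can be placed in any prescribed ball outside the control regions. For short times the order $1/\alpha_1$ is optimal.
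\end{abstract}

\section{Introduction and main results}\label{sec1}

When several agents with different aims act on one diffusive system, their behaviour is described by the equilibrium concepts of game theory \cite{N,S}. In the hierarchic scheme of D\'iaz and Lions \cite{DL}, a leader moves first and the followers reply with a Nash equilibrium. The scheme is meaningful only if this reply exists and is unique. We study how that depends on the location of the followers' interests, in the model on $\re^N$ considered by de Jesus and de Menezes \cite{JM}.

The setting is the following. Let $T>0$ and $n\ge2$, and let $\cO,\cO_1,\dots,\cO_n$ be nonempty bounded open subsets of $\re^N$, not necessarily connected. We always assume that
\begin{equation}\label{H1}
\cO_1,\dots,\cO_n\ \text{ are of class $C^\infty$ and have pairwise disjoint closures.}
\end{equation}
Given real potentials $a\in L^\infty(\re^N\times(0,T))$ and $b\in L^\infty(\re^N\times(0,T))^N$, the state solves
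\begin{equation}\label{state}
\left|\begin{array}{l}
u_t-\Delta u+au+b\cdot\nabla u=f\chi_{\cO}+\displaystyle\sum_{i=1}^n w_i\chi_{\cO_i}\quad\text{in }\re^N\times(0,T),\\[4pt]
u(0)=0\quad\text{in }\re^N.
\end{array}\right.
\end{equation}
The leader chooses $f\in L^2(\cO\times(0,T))$. The $i$-th follower chooses $w_i\in L^2(\cO_i\times(0,T))$ and pays
\begin{equation}\label{cost}
J_i(f,w_1,\dots,w_n)=\frac12\int_0^T\!\!\int_{\cO_i}w_i^2\,dx\,dt+\frac{\alpha_i}{2}\int_{\re^N}\rho_i^2\,|u(T)-u^T|^2dx .
\end{equation}
Here $u^T\in L^2(\re^N)$ is the target, and the \emph{weights} are the numbers $\alpha_i>0$ and the functions $0\le\rho_i\in L^\infty(\re^N)$. We say that follower $i$ \emph{observes} the set where $\rho_i\neq0$. A \emph{Nash equilibrium} is an $n$-tuple $(w_1,\dots,w_n)$ in which each $w_i$ minimizes $J_i$ when $f$ and the other $w_j$ are held fixed.

We call the game \emph{regular} if it has exactly one Nash equilibrium for every $f$ and every $u^T$, and \emph{resonant} otherwise.

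\begin{remark}
Resonance is a complete breakdown of the hierarchy. By Proposition \ref{alt} below, whatever the target, a resonant game has no equilibrium for an open dense set of leader controls. For the remaining controls it has an unbounded family of equilibria.
\end{remark}

We consider two questions.

\medskip
\noindent$\bullet$ \textbf{Problem 1.} For which regions $\cG_i\supset\cO_i$ is the game regular for \emph{all} weights such that $\rho_i$ vanishes outside $\cG_i$?

\smallskip
\noindent$\bullet$ \textbf{Problem 2.} For such regions, can the leader approach the target without knowing the weights?
\medskip

In \cite{DL}, for bounded domains, and in \cite{JM}, for $\re^N$, approximate controllability is derived from the existence and uniqueness of the equilibrium. These are in turn obtained from the Lax--Milgram lemma, under a smallness condition on the weights. (In \cite{JM} this is done for Gaussian-weighted versions of the costs. We work with \eqref{cost} itself.) The observation that some hypothesis is needed also goes back to \cite{DL}. Smallness conditions have remained the usual hypothesis in later work; see for instance \cite{GMR,AFS,CSSV}. The closest result for weights of any size that we know is due to Ramos \cite{R}, following \cite{RGP}. There all players have the same function $\rho_i$, and the game reduces to a single minimization problem. That result does not cover followers who care about different places, which is the situation the $\rho_i$ are meant to model. We have not found Problems 1 and 2 in the literature.

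Our main results are the following. The first removes every restriction on the size of the weights.

\begin{theorem}\label{T1}
Let $N\ge1$ and $|a|_\infty+|b|_\infty\le A$. There is $T_0>0$, depending only on $A$ and $\cO_1,\dots,\cO_n$, such that the following holds for $T\le T_0$.
\begin{itemize}
\item[(i)] The game is regular for all weights such that $\rho_i=0$ outside $\cO_i$, $i=1,\dots,n$.
\item[(ii)] Given $u^T\in H^1(\re^N)$ and $\ve>0$, there is one leader control $f$ such that, for all these weights, the equilibrium state satisfies $|u(T)-u^T|_{H^1(\re^N)}\le\ve$.
\end{itemize}
\end{theorem}

For short times the influence of one region on another is extremely weak. One might therefore expect that a follower can also observe the immediate surroundings of its own region. The second theorem shows that this is false. It assumes that
\begin{equation}\label{H2}
N\ge2,\qquad a=0,\quad b=0,\qquad \cD:=\re^N\setminus\bigcup_{i=1}^n\overline{\cO_i}\ \text{ is connected},
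\end{equation}
and concerns the weights
\begin{equation}\label{wE}
\rho_1=\chi_{\cO_1\cup E},\qquad \rho_j=\chi_{\cO_j}\quad(j=2,\dots,n).
\end{equation}

\begin{theorem}\label{T2}
Assume \eqref{H2}. Fix $T>0$, $\alpha_2,\dots,\alpha_n>0$ and an open ball $\omega$ with $\overline\omega\subset\cD$.
\begin{itemize}
\item[(i)] There are $\alpha_*,C>0$ with the following property. For every $\alpha_1\ge\alpha_*$ there is a smooth domain $E$, diffeomorphic to a ball, such that $\overline E\subset\omega$, $|E|\le C/\alpha_1$, and the game with the weights \eqref{wE} is resonant.
\item[(ii)] If $T\le T_0$, there is $c>0$ such that this game is regular for every $\alpha_1>0$ and every measurable $E\subset\omega$ with $|E|\le c/\alpha_1$.
\item[(iii)] Assertion (i) also holds for the game in which the control region of the first follower is enlarged to $\cO_1\cup E$.
\end{itemize}
\end{theorem}

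Together, the two theorems answer Problem 1 for short times under \eqref{H2}.

\begin{corollary}\label{C1}
Assume \eqref{H2} and $T\le T_0$. Let $\cG_i\supset\cO_i$ be open sets with $\cG_i\cap\cO_j=\emptyset$ for $j\ne i$. The game is regular for all $\alpha_i>0$ and all $\rho_i$ with $\chi_{\cO_i}\le\rho_i\le\chi_{\cG_i}$ if and only if $\cG_i=\cO_i$ for every $i$.
\end{corollary}

\begin{remark}
In Theorem \ref{T2}(iii) every follower observes exactly its own control region, and $T$ is arbitrary. So for $N\ge2$ the restriction on the time in Theorem \ref{T1} cannot be removed, nor made independent of the geometry. We do not know whether Theorem \ref{T2}(i) has an analogue for $N=1$, or for general bounded potentials.
\end{remark}

Theorem \ref{T1} rests on the fact that a follower can cancel exactly, and cheaply, whatever the others produce in its own region. The proof of Theorem \ref{T2} uses a different mechanism. The final states produced from $\cO_1$ are real analytic across $\partial\cO_2$, whereas the reaction of the second follower has a logarithmic singularity there. Consequently, a suitable nodal hypersurface of their sum lies in the zero set of no nontrivial analytic function. A first follower who is heavily penalized near a small piece of this hypersurface is then forced to reproduce the state that defines it, up to a small error, even far away. We take for $E$ a thin lens around such a piece and close the loop with Schauder's theorem.

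The paper is arranged as follows. Section \ref{sec2} collects the properties of the control-to-state operators. In Section \ref{sec3} we relate regularity to approximate controllability. Section \ref{sec4} contains the existence and uniqueness results, and Section \ref{sec5} the construction of resonant games. The logarithmic singularity is computed, in similarity variables, in the Appendix.

\section{The control-to-state operators}\label{sec2}

Put $\cO_0=\cO$, $\chi_i=\chi_{\cO_i}$ and $\cU_i=L^2(\cO_i\times(0,T))$. Controls are extended by zero, and their norm is denoted by $\|\cdot\|$. We write $\cP=\partial_t-\Delta+a+b\cdot\nabla$ and
\[
W(\Omega)=\{Y\in L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega)) : Y(0)=0\}.
\]
A constant is called \emph{uniform} if, for $T\le1$, it depends only on $A$ and $\cO_1,\dots,\cO_n$.

We use the standard $L^2$ theory of parabolic equations. Let $\Omega$ be $\re^N$ or $\re^N\setminus\overline{\cO_i}$ with $i\ge1$. For $F\in L^2(\Omega\times(0,T))$ there is a unique $Z\in W(\Omega)$ with $\cP Z=F$ and $Z=0$ on $\partial\Omega$. Moreover $W(\re^N)\subset C([0,T];H^1(\re^N))$, and
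\begin{equation}\label{reg}
|Z|_{W(\Omega)}\le C|F|_{L^2(\Omega\times(0,T))},\qquad \sup_t|Y(t)|_{H^1(\re^N)}\le C|Y|_{W(\re^N)}.
\end{equation}
Both constants are uniform. For the first, extend $F,a,b$ by zero to $(0,1)$. For the second, use $|Y(t)|^2_{H^1}=2\int_0^t(Y_t,Y-\Delta Y)$.

For $w\in\cU_i$ we set $L_iw=Z(T)$, where $Z\in W(\re^N)$ solves $\cP Z=w$. Then $L_i:\cU_i\to H^1(\re^N)$ is bounded, and the solution of \eqref{state} satisfies $u(T)=L_0f+\sum_{i\ge1}L_iw_i$. Adjoints refer to $L^2(\re^N)$, and we put $K_i=L_iL_i^*$.

\begin{lemma}\label{dense}
For $0\le i\le n$, the operator $L_i:\cU_i\to L^2(\re^N)$ is compact and its range is dense in $H^1(\re^N)$. If $a=0$ and $b=0$, then for every $k$ each function in $C_c^\infty(\re^N)$ is a limit in $H^k(\re^N)$ of elements of the range.
\end{lemma}

\begin{proof}
Conjugation by $\exp\sqrt{1+|x|^2}$ turns $\cP$ into an operator of the same form. Hence $|\exp(\sqrt{1+|x|^2})L_iw|_{H^1}\le C\|w\|$, and Rellich's theorem gives compactness.

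We recall the unique continuation theorem of Fabre \cite[Theorem 1.4]{Fa}, also used in \cite{JM}: a solution $\phi\in L^2(0,T;H^1(\re^N))$ of $-\phi_t-\Delta\phi+a\phi-\operatorname{div}(b\phi)=0$ that vanishes in $\cO_i\times(0,T)$ is zero. By duality, the states reachable from $\cO_i$ at any time $s\in(0,T]$ are dense in $L^2(\re^N)$.

Let $R_s$ be the uncontrolled evolution from time $s<T$ to time $T$. It is bounded from $L^2$ to $H^1$, so the $H^1$ closure of the range of $L_i$ contains $R_sL^2$. For $r\in H^2$, applying \eqref{reg} on $(s,T)$ with source $-\cP r$ gives $|R_sr-r|_{H^1}\le C\sqrt{T-s}\,|r|_{H^2}$. This proves the density in $H^1$. If $a=0$ and $b=0$, then $R_s=e^{(T-s)\Delta}$ is bounded from $L^2$ to $H^k$ with dense range, and the last assertion follows.
\end{proof}

The next lemma says that a follower controls the final state \emph{exactly} on the whole of its region, up to the boundary.

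\begin{lemma}\label{cancel}
For $i,j\ge1$ with $j\ne i$ there are bounded linear operators $S_i:H^1(\re^N)\to\cU_i$ and $S_{ij}:\cU_j\to\cU_i$ such that
\[
L_iS_ir=r\quad\text{and}\quad L_iS_{ij}w=L_jw\qquad\text{in }\cO_i .
\]
Moreover $\|S_{ij}\|\le C_0\sqrt T$ with a uniform constant $C_0$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} We construct a linear map $\Sigma_i:W(\re^N)\to\cU_i$, with a uniform bound, such that $L_i\Sigma_iY=Y(T)$ in $\cO_i$.

Let $\Omega=\re^N\setminus\overline{\cO_i}$, and let $Z\in W(\Omega)$ solve $\cP Z=\cP Y$ in $\Omega\times(0,T)$ with $Z=0$ on $\partial\Omega$. A fixed extension operator in $x$, bounded on $L^2$ and on $H^2$, extends $Z$ to $\widetilde Z\in W(\re^N)$. The restriction $z$ of $\widetilde Z(T)$ to $\cO_i$ belongs to $H^1_0(\cO_i)$. By \eqref{reg} and $\widetilde Z(T)=\int_0^T\widetilde Z_t\,dt$,
\[
|\widetilde Z|_{W(\re^N)}+|z|_{H^1}+T^{-1/2}|z|_{L^2}\le C|Y|_{W(\re^N)}.
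\]
Let $\Lambda$ be the square root of the clamped bilaplacian in $L^2(\cO_i)$, so that $D(\Lambda)=H^2_0(\cO_i)$. By \cite[Chapter 1, Theorem 11.6]{LM},
\[
D(\Lambda^{1/2})=[H_0^2(\cO_i),L^2(\cO_i)]_{1/2}=H^1_0(\cO_i).
\]
By the spectral theorem, $V(t)=\frac tT e^{-(T-t)\Lambda}z$, extended by zero, belongs to $W(\re^N)$ with norm at most $C(|z|_{H^1}+T^{-1/2}|z|_{L^2})$. The function $U=Y-\widetilde Z+V\in W(\re^N)$ satisfies $\cP U=0$ outside $\cO_i$ and $U(T)=Y(T)$ in $\cO_i$. We set $\Sigma_iY=\cP U$.

\textbf{Step 2.} Define $S_ir=\Sigma_i\big(\frac tTe^{(T-t)\Delta}r\big)$. Next, fix $\theta_i\in C_c^\infty(\re^N)$ equal to $1$ on $\cO_i$ and to $0$ on the other followers' regions. For $w\in\cU_j$ let $Y\in W(\re^N)$ solve $\cP Y=w$, and define $S_{ij}w=\Sigma_i(\theta_iY)$. We have
\[
\cP(\theta_iY)=-2\nabla\theta_i\cdot\nabla Y+(b\cdot\nabla\theta_i-\Delta\theta_i)Y .
\]
Hence \eqref{reg} gives $|\theta_iY|_{W(\re^N)}\le C\sqrt T\sup_t|Y(t)|_{H^1}\le C\sqrt T\|w\|$.
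\end{proof}

We end with two facts for $a=0$, $b=0$. Write $P_\tau=e^{\tau\Delta}$. For complex $x$, the heat kernel has modulus $(4\pi\tau)^{-N/2}\exp\big((|\mathrm{Im}\,x|^2-|\mathrm{Re}\,x|^2)/4\tau\big)$. Duhamel's formula therefore shows that
\begin{equation}\label{an}
\left|\begin{array}{l}
L_iw\text{ is real analytic in }\re^N\setminus\overline{\cO_i},\\[2pt]
\sup_Q|\partial^\gamma L_iw|\le C_{Q,\gamma}\|w\|\ \text{ for all $\gamma$ and all compact }Q\subset\re^N\setminus\overline{\cO_i}.
\end{array}\right.
\end{equation}
In particular, weak convergence of controls implies convergence of the final states, with all derivatives, locally uniformly outside $\overline{\cO_i}$. Like Lemma \ref{dense}, this holds for any nonempty bounded open control region.

Let $C^{1,\beta}$ denote the Banach space of bounded functions on $\re^N$ with bounded, $\beta$-H\"older gradient. We have
\begin{equation}\label{gram}
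K_i=\int_0^TP_\tau\chi_iP_\tau\,d\tau,\qquad |K_i(\chi_i\psi)|_{C^{1,3/4}}+|K_i(\chi_i\psi)|_{H^1}\le C|\psi|_\infty .
\end{equation}
The H\"older bound follows from $|P_\tau\varphi|_{C^{1,3/4}}\le C\tau^{-7/8}|\varphi|_\infty$ for $\tau\le T$.

\section{Approximate controllability}\label{sec3}

The first assertion below is the density result of \cite{DL,JM}. We include a short proof, because the same computation describes the resonant case. Let
\[
M=\sum_{i=1}^n\alpha_iK_i\rho_i^2 .
\]
By Lemma \ref{dense}, this is a compact operator on $L^2(\re^N)$.

\begin{proposition}\label{alt}
Let $d=\dim\ker(I+M)$, and fix any $u^T\in L^2(\re^N)$.
\begin{itemize}
\item[(i)] If $d=0$, the game is regular, and the equilibrium states $u(T)$ form a dense subset of $L^2(\re^N)$ as $f$ varies.
\item[(ii)] If $d\ge1$, the game is resonant. The controls $f$ that admit an equilibrium form a closed affine subspace of codimension $d$. For each of them, the equilibria form an affine space of dimension $d$ on which $|u(T)-u^T|_{L^2}$ is unbounded.
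\end{itemize}
\end{proposition}

\begin{proof}
\textbf{Step 1.} Put $e=u(T)-u^T$. Since $J_i$ is convex in $w_i$, an $n$-tuple is an equilibrium if and only if $w_i=-\alpha_iL_i^*(\rho_i^2e)$ for all $i$. Hence the equilibria correspond, bijectively and affinely, to the solutions of
\begin{equation}\label{fred}
(I+M)e=L_0f-u^T .
\end{equation}

\textbf{Step 2.} If $d=0$, then $I+M$ is invertible, and (i) follows because $L_0$ has dense range. If $d\ge1$, let $\Pi$ be the orthogonal projection on $\ker(I+M^*)$, which has dimension $d$. Equation \eqref{fred} is solvable exactly when $\Pi L_0f=\Pi u^T$, and $\Pi L_0$ maps onto $\ker(I+M^*)$ by Lemma \ref{dense}. The solutions then form a translate of $\ker(I+M)$.
\end{proof}

\begin{remark}
If all the $\alpha_i$ are multiplied by $s>0$, resonance occurs only for a discrete set of $s$. Its effect is felt at nearby weights, however. If $s=1$ is resonant, then $\|(I+sM)^{-1}\|\ge|1-s|^{-1}$ whenever the inverse exists.
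\end{remark}

\section{Existence and uniqueness for arbitrary weights}\label{sec4}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $T_0=\min\{1,(2nC_0)^{-2}\}$, with $C_0$ as in Lemma \ref{cancel}. Let $u^T\in H^1(\re^N)$, and let $(w_1,\dots,w_n)$ be an equilibrium for some $f$. Put $r=u^T-L_0f$ and $\mu=\max_j\|w_j\|$.

If follower $i$ alone switches to the control
\begin{equation}\label{dev}
\widehat w_i=S_ir-\sum_{j\ne i}S_{ij}w_j,
\end{equation}
the final state equals $u^T$ in $\cO_i$. Its cost is then $\frac12\|\widehat w_i\|^2$, whatever $\alpha_i$ and $\rho_i$ are. This is at least its cost at the equilibrium, so
\[
\|w_i\|\le\|\widehat w_i\|\le\|S_ir\|+\mu/2 .
\]
Thus $\mu\le2\max_i\|S_ir\|$. For $f=0$ and $u^T=0$ this shows that zero is the only equilibrium, and (i) follows from Proposition \ref{alt}. In general we obtain
\[
|u(T)-u^T|_{H^1}\le|r|_{H^1}+\sum_{i=1}^n|L_iw_i|_{H^1}\le C|u^T-L_0f|_{H^1},
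\]
with $C$ independent of the weights. By Lemma \ref{dense} we can choose $f$ so that the right-hand side is at most $\ve$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
Consider an equilibrium for $f=0$ and $u^T=0$, and use the deviations \eqref{dev} with $r=0$. As before, $\|w_j\|\le\mu/2$ for $j\ge2$. When the first follower deviates, the final state is bounded in $\omega$ by $C\mu$, by \eqref{an}. Here $C$ does not depend on $E$ or on the $\alpha_i$. Hence
\[
\|w_1\|^2\le\big(\tfrac14+C^2\alpha_1|E|\big)\mu^2 .
\]
If $C^2\alpha_1|E|\le\frac12$, then $\mu=0$, and the game is regular.
\end{proof}

\section{Loss of the Nash equilibrium}\label{sec5}

In this section we assume \eqref{H2} and write $X=C^{1,1/2}$. We need the following property of nodal sets, whose proof is deferred to the Appendix.

\begin{proposition}\label{nodal}
Let $z\in\partial\cO_2$, with outer unit normal $\nu$. Let $\psi\in X$, let $v$ be real analytic near $z$, and put $\bar u=v-\alpha_2K_2(\chi_2\psi)$. Suppose that $\bar u(z)=0$ and that $\kappa=\nabla\bar u(z)$ and $\ell=\nabla\psi(z)$ satisfy
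\begin{equation}\label{obl}
\text{both pairs }\ (\kappa,\ \nu)\ \text{ and }\ \big(\kappa,\ \ell-\tfrac43(\ell\cdot\nu)\nu\big)\ \text{ are linearly independent.}
\end{equation}
If $h$ is real analytic in a ball centred at $z$ and vanishes at all points of $\{\bar u=0\}\setminus\overline{\cO_2}$ close to $z$, then $h\equiv0$.
\end{proposition}

Note that \eqref{obl} is an open condition. It holds when $\kappa=\ell$ is neither parallel nor orthogonal to $\nu$.

\begin{proof}[Proof of Theorem \ref{T2}(i)]
We construct $E$ and a nonzero element of $\ker(I+M)$ simultaneously, in five steps.

\medskip
\textbf{Step 1. A reference state.} Let $\mathcal C=[-1,1]^{N-1}\times[-1,3]$, with points $y=(y_1,\hat y)$, where $\hat y=(y_2,\dots,y_N)$. There is a smooth embedding $\Phi$ of $\mathcal C$ onto a tube $\cT\subset\re^N$ such that:
\begin{itemize}
\item $\Phi([-1,1]^N)\subset\omega$;
\item $\Phi(y)$ lies in $\cD$, on $\partial\cO_2$ or in $\cO_2$ according as $y_N<2$, $y_N=2$ or $y_N>2$;
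\item at $z_*=\Phi(0,\dots,0,2)$, the gradient of $y_1$ as a function of $x$ is neither normal nor tangent to $\partial\cO_2$.
\end{itemize}
To obtain it, start with a chart near any $z_*\in\partial\cO_2$. Take for $y_N-2$ the signed distance to $\partial\cO_2$, and for $y_1,\dots,y_{N-1}$ linear functions of $x-z_*$, the first with an oblique gradient. The $y_N$-axis of this chart crosses $\partial\cO_2$ transversally. Since $\cD$ is connected and $N\ge2$, it can be prolonged in $\cD$ to an embedded arc ending in $\omega$. Extend the chart to a thin tubular neighbourhood of the arc, and rescale the coordinates.

Fix $u_*\in C_c^\infty(\re^N\setminus\overline{\cO_1})$ with $u_*(\Phi(y))=y_1$ on $\mathcal C$. Fix also two cut-off functions:
\[
\begin{array}{ll}
\zeta\in C_c^\infty\big(\re^N\setminus(\overline{\cO_1}\cup\overline\omega)\big),&\zeta=1\text{ near }\overline{\cO_2}\cup\dots\cup\overline{\cO_n},\\[3pt]
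\zeta_1\in C_c^\infty(\re^N\setminus\overline{\cO_1}),&\zeta_1=1\text{ near }\cT\cup\supp\zeta .
\end{array}
\]
The seminorm $|v|_*=|\zeta_1v|_X$ controls both $|v|_{C^1(\cT)}$ and $|\zeta v|_X$. By \eqref{an}, $|L_1w|_*\le C\|w\|$. For $0<\ve<|\zeta u_*|_X$ set
\[
\cB=\{\psi\in X:\ \supp\psi\subset\supp\zeta,\ \ |\psi-\zeta u_*|_X\le\ve\}.
\]
This set is convex and does not contain $0$. We give it the topology of uniform convergence, in which it is compact.

If $\ve$ is small, every $v$ with $|v-u_*|_{C^1(\cT)}\le\ve$ satisfies
\begin{equation}\label{graph}
|v\circ\Phi-y_1|\le\tfrac14,\qquad \tfrac12\le\partial_{y_1}(v\circ\Phi)\le2\qquad\text{in }\mathcal C.
\end{equation}
So for $|\sigma|\le\frac12$ and $\hat y\in(-1,1)^{N-2}\times(-1,3)$ there is exactly one point $\Theta_v(\sigma,\hat y)$ of the form $\Phi(y_1,\hat y)$ at which $v=\sigma$. The map $\Theta_v$ is a $C^1$ embedding into the interior of $\cT$. The modulus of its Jacobian lies between two positive constants independent of $v$. Put
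\[
\Gamma_v=\{\Theta_v(0,\hat y):y_N<2\},\qquad z_v=\Theta_v(0,(0,\dots,0,2))\in\partial\cO_2 .
\]
Then $\Gamma_v$ is a connected hypersurface in $\cD$, and near $z_v$ it coincides with $\{v=0\}\setminus\overline{\cO_2}$.

As $\ve\to0$, the point $z_v$ tends to $z_*$, and both $\nabla v(z_v)$ and $\nabla\psi(z_v)$ tend to $\nabla u_*(z_*)$. The convergence is uniform in $v$ and in $\psi\in\cB$. We now fix $\ve$ so small that, for all such $v$ and $\psi$,
\begin{equation}\label{obl2}
\text{condition \eqref{obl} holds at }z_v\text{ with }\kappa=\nabla v(z_v),\ \ell=\nabla\psi(z_v).
\end{equation}

\textbf{Step 2. A comparison control.} If the followers $2,\dots,n$ expect the final error $\psi\in\cB$, their joint contribution to the final state is
\[
g_\psi=-\sum_{j=2}^n\alpha_jK_j(\chi_j\psi).
\]
By \eqref{gram}, $g_\psi$ depends continuously on $\psi$ in $C^{1,3/4}\cap H^1$. We claim that there is a continuous map $\psi\mapsto\bar w_\psi$ from $\cB$ to $\cU_1$ such that $\bar u_\psi=L_1\bar w_\psi+g_\psi$ satisfies
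\begin{equation}\label{comp}
\bar u_\psi=0\ \text{ in }\cO_1,\qquad |\bar u_\psi-u_*|_{C^1(\cT)}\le\ve,\qquad |\zeta(\bar u_\psi-u_*)|_X\le\ve/2 .
\end{equation}

Let $\mathcal N=\{w\in\cU_1:L_1w=0\text{ in }\cO_1\}$. First, every $\varphi\in C_c^\infty(\re^N\setminus\overline{\cO_1})$ is a limit for $|\cdot|_*$ of elements of $L_1\mathcal N$. Indeed, Lemma \ref{dense} provides $w$ such that $r=L_1w-\varphi$ is as small as we wish in $H^k$, where $k>N/2+2$. Then $w-S_1r\in\mathcal N$, and $L_1(w-S_1r)-\varphi=r-L_1S_1r$ is small for $|\cdot|_*$. By cut-off and mollification, the same approximation holds for every function that is locally $C^{1,3/4}$ outside $\overline{\cO_1}$. In particular it holds for
\[
\varphi_\psi=u_*-g_\psi+L_1S_1g_\psi ,
\]
which depends continuously on $\psi$ for $|\cdot|_*$.

Given $\eta>0$, compactness yields $w^1,\dots,w^l\in\mathcal N$ such that the open sets $\{\psi:|L_1w^k-\varphi_\psi|_*<\eta\}$ cover $\cB$. Let $(\beta_k)$ be a continuous partition of unity subordinate to this cover, and put
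\[
\bar w_\psi=-S_1g_\psi+\sum_k\beta_k(\psi)w^k .
\]
Then $\bar u_\psi=0$ in $\cO_1$, and $\bar u_\psi-u_*=\sum_k\beta_k(\psi)(L_1w^k-\varphi_\psi)$. For small $\eta$ this gives \eqref{comp}.

The norms $\|\bar w_\psi\|$ are bounded on $\cB$, and $\psi\mapsto\bar u_\psi$ is continuous for $|\cdot|_*$. From now on $\Theta_\psi$, $\Gamma_\psi$, $z_\psi$ denote the objects of Step 1 for $v=\bar u_\psi$.

\medskip
\textbf{Step 3. Uniqueness from a piece of the nodal set.} We show that, for every $\psi\in\cB$ and $w\in\cU_1$,
\begin{equation}\label{uniq}
L_1w=0\text{ on a nonempty open subset of }\Gamma_\psi\ \Longrightarrow\ L_1w=0\text{ in }\re^N\setminus\overline{\cO_1}.
\end{equation}
By \eqref{an}, $\bar u_\psi$ is analytic in $\cD$. So $\Gamma_\psi$ is a connected analytic hypersurface, and $L_1w$ vanishes on all of it. The function $\bar u_\psi+\alpha_2K_2(\chi_2\psi)$ is produced by controls acting in the regions $\cO_j$ with $j\ne2$, so it is analytic near $z_\psi$. By \eqref{obl2} and Proposition \ref{nodal}, $L_1w$ vanishes in a neighbourhood of $z_\psi$. Finally, $\re^N\setminus\overline{\cO_1}$ is connected, because $\cD$ is connected and each component of each $\overline{\cO_j}$ meets $\overline\cD$. Analyticity now gives \eqref{uniq}.

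\medskip
\textbf{Step 4. The reply of the first follower.} For $\psi\in\cB$ and $0<\delta\le\frac12$ define the lens
\[
E(\psi,\delta)=\Theta_\psi\big(\{(\sigma,\hat y):\ \sigma^2/\delta^2+4|\hat y|^2<1\}\big).
\]
Since $\bar u_\psi$ is smooth in $\omega$, this is a smooth domain, diffeomorphic to a ball, with closure in $\omega$. Its measure is at most $C\delta$, and $|\bar u_\psi|\le\delta$ on it.

Given $\alpha>0$, let $w\in\cU_1$ be the minimizer of
\begin{equation}\label{best}
\|w\|^2+\alpha\int_{\cO_1\cup E(\psi,\delta)}|L_1w+g_\psi|^2dx,
\end{equation}
and put $u_{\psi,\alpha,\delta}=L_1w+g_\psi$. Comparison with $\bar w_\psi$ gives
\begin{equation}\label{energy}
\|w\|^2+\alpha\int_{E(\psi,\delta)}u_{\psi,\alpha,\delta}^2\,dx\le C(1+\alpha\delta^3),
\end{equation}
with $C$ independent of $\psi$, $\alpha$ and $\delta$. We claim that there is $\lambda\ge2$ such that
\begin{equation}\label{claim}
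|\zeta(u_{\psi,\alpha,\lambda/\alpha}-\bar u_\psi)|_X\le\ve/2\qquad\text{for all }\alpha\ge\lambda^2\text{ and all }\psi\in\cB .
\end{equation}

Suppose not. Then for each integer $k\ge2$ the inequality fails with $\lambda=k$, some $\alpha^{(k)}\ge k^2$ and some $\psi_k\in\cB$. Put $\delta_k=k/\alpha^{(k)}\le1/k$, and let $E_k$, $w_k$, $u_k$ be the corresponding lens, minimizer and state. Since $\alpha^{(k)}\delta_k^3=k\delta_k^2\le1$, estimate \eqref{energy} shows that $(w_k)$ is bounded and that
\begin{equation}\label{mean}
\delta_k^{-1}\int_{E_k}u_k^2\,dx\longrightarrow0 .
\end{equation}
Along a subsequence, $\psi_k\to\psi$ in $\cB$ and $w_k\rightharpoonup w_\infty$ in $\cU_1$. By \eqref{an} and \eqref{gram}, $u_k\to u_\infty=L_1w_\infty+g_\psi$ and $\bar u_{\psi_k}\to\bar u_\psi$ for $|\cdot|_*$. By \eqref{graph}, $\Theta_{\psi_k}(\delta_k\sigma,\hat y)\to\Theta_\psi(0,\hat y)$ uniformly for $|\sigma|\le1$. Changing variables in \eqref{mean} and passing to the limit, we find
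\[
\int_{\sigma^2+4|\hat y|^2<1}u_\infty\big(\Theta_\psi(0,\hat y)\big)^2\,d\sigma\,d\hat y=0 .
\]
Thus $u_\infty-\bar u_\psi=L_1(w_\infty-\bar w_\psi)$ vanishes on a nonempty open subset of $\Gamma_\psi$. By \eqref{uniq} it vanishes outside $\overline{\cO_1}$. Hence $|u_k-\bar u_{\psi_k}|_*\to0$. This contradiction proves \eqref{claim}.

\medskip
\textbf{Step 5. The fixed point.} Let $\alpha_*=\lambda^2$. Fix $\alpha_1\ge\alpha_*$, put $\delta=\lambda/\alpha_1$, and define
\[
\mathcal F(\psi)=\zeta\,u_{\psi,\alpha_1,\delta}.
\]
By \eqref{comp} and \eqref{claim}, $\mathcal F$ maps $\cB$ into itself. To check continuity, let $\chi^\psi$ be the characteristic function of $\cO_1\cup E(\psi,\delta)$. The minimizer of \eqref{best} is
\begin{equation}\label{form}
w=-\alpha_1\big(I+\alpha_1L_1^*\chi^\psi L_1\big)^{-1}L_1^*\chi^\psi g_\psi .
\end{equation}
If $\psi_k\to\psi$, then $\chi^{\psi_k}\to\chi^\psi$ outside the null set $\partial E(\psi,\delta)$, so the multiplication operators converge strongly. As $L_1$ is compact, the nonnegative operators $L_1^*\chi^{\psi_k}L_1$ converge in norm. Hence $w$, and with it $\mathcal F(\psi)$, depends continuously on $\psi$.

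By Schauder's theorem, $\mathcal F$ has a fixed point $\psi$. Put $E=E(\psi,\delta)$ and $e=u_{\psi,\alpha_1,\delta}$. Then $|E|\le C\lambda/\alpha_1$. Also $e\ne0$, because $\zeta e=\psi\in\cB$. The Euler equation of \eqref{best} reads $w=-\alpha_1L_1^*(\chi_{\cO_1\cup E}\,e)$, and $\psi=e$ in $\cO_j$ for $j\ge2$. Therefore
\[
e=L_1w+g_\psi=-\alpha_1K_1(\chi_{\cO_1\cup E}\,e)-\sum_{j=2}^n\alpha_jK_j(\chi_je)=-Me .
\]
By Proposition \ref{alt}, the game is resonant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(iii)]
Steps 1--3 are unchanged. Let $L_\omega$ be the control-to-state operator of the region $\omega$. In Steps 4 and 5 we now minimize over pairs $(w,w')\in\cU_1\times L^2(\omega\times(0,T))$, with $L_1$ replaced by
\[
\widetilde L_\psi(w,w')=L_1w+L_\omega(\chi_{E(\psi,\delta)}w').
\]
The pair $(\bar w_\psi,0)$ is admissible, so \eqref{energy} still holds, with $\|w\|^2+\|w'\|^2$ in place of $\|w\|^2$.

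In the proof of \eqref{claim}, the state $u_k$ acquires the extra term $r_k=L_\omega(\chi_{E_k}w_k')$. Since $(w_k')$ is bounded and $|E_k|\to0$, we have $\chi_{E_k}w_k'\rightharpoonup0$. So $r_k$ is bounded in $H^1$ and tends to zero in $L^2$. Also $\zeta r_k\to0$ in $X$, because $\supp\zeta$ does not meet $\overline\omega$. By \eqref{graph}, each line $\hat y=\mathrm{const}$ meets $\Phi^{-1}(E_k)$ in an interval of length at most $4\delta_k$. On these lines we use the inequality $\sup r^2\le\int_{-1}^1(r^2+2|rr'|)\,dy_1$ and obtain
\[
\delta_k^{-1}\int_{E_k}r_k^2\,dx\le C|r_k|_{L^2}|r_k|_{H^1}\longrightarrow0 .
\]
Hence $u_k-r_k=L_1w_k+g_{\psi_k}$ satisfies \eqref{mean}. The argument of Step 4 applies to it, and \eqref{claim} follows.

In Step 5, $\widetilde L_\psi$ depends continuously on $\psi$ in operator norm, because $L_\omega^*$ is compact and multiplication by $\chi_{E(\psi,\delta)}$ is strongly continuous. So \eqref{form}, with $\widetilde L_\psi$ in place of $L_1$, shows that the minimizer is continuous in $\psi$. By \eqref{an}, so is $\mathcal F$. At a fixed point, $\widetilde L_\psi\widetilde L_\psi^*$ is the operator $K_1$ of the control region $\cO_1\cup E$, and we conclude as before.
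\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
If $\cG_i=\cO_i$ for all $i$, apply Theorem \ref{T1}. Otherwise we may suppose that $\cG_1\neq\cO_1$. Since $\cO_1$ is smooth, the open set $\cG_1\setminus\overline{\cO_1}\subset\cD$ is nonempty. It contains the closure of a ball $\omega$, and Theorem \ref{T2}(i) applies.
\end{proof}

\section{Appendix: A logarithmic singularity and its nodal sets}\label{sec6}

Here $N\ge2$, $a=0$ and $b=0$. We choose Euclidean coordinates $x=(x',x_N)$ in which the point $z\in\partial\cO_2$ is the origin and $\nu=(0,\dots,0,1)$. Given $\psi\in C^{1,1/2}$, put $\ell=\nabla\psi(0)$. Define an integer $m$ and a homogeneous polynomial $q$ of degree $m+2$ by
\[
\left|\begin{array}{lll}
m=0,& q(x)=\dfrac{\psi(0)}{16\pi}\,x_N^2&\text{if }\psi(0)\ne0,\\[9pt]
m=1,& q(x)=\dfrac{x_N^2}{16\pi}\Big(\ell\cdot x-\dfrac43\ell_Nx_N\Big)&\text{if }\psi(0)=0 .
\end{array}\right.
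\]

\begin{lemma}\label{log}
There is a polynomial $R$ such that, as $x\to0$,
\[
K_2(\chi_2\psi)(x)=R(x)+q(x)\log\frac1{|x|^2}+O(|x|^{m+2}).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Similarity variables.} Put $\chi^\tau(y)=\chi_2(\sqrt\tau\,y)$ and $\psi^\tau(y)=\tau^{-m/2}\psi(\sqrt\tau\,y)$. By \eqref{gram} and scaling,
\begin{equation}\label{sim}
K_2(\chi_2\psi)(x)=\int_0^T\tau^{m/2}F_\tau\Big(\frac x{\sqrt\tau}\Big)d\tau,\qquad F_\tau=P_1\chi^\tau P_1(\chi^\tau\psi^\tau).
\end{equation}
Let $\chi^0$ be the characteristic function of $\{y_N<0\}$. Let $\psi^0(y)=\psi(0)$ if $m=0$, and $\psi^0(y)=\ell\cdot y$ if $m=1$. Define $F_0$ by the same formula as $F_\tau$. For $0<\tau\le T$ and all $y$,
\[
|\psi^\tau(y)|\le C(1+|y|)^m,\qquad |\psi^\tau(y)-\psi^0(y)|\le C\tau^{1/4}|y|^{m+1/2}.
\]
The set $\cO_2$ has an interior and an exterior tangent ball at the origin. Hence $\chi^\tau=\chi^0$ outside the set $\{|y_N|\le C\sqrt\tau|y|^2\}$. This set occupies a fraction at most $C\sqrt\tau\,r$ of the sphere $|y|=r$, so its measure for any Gaussian weight is $O(\sqrt\tau)$.

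Now $F_\tau(\xi)$ is the integral of $\chi^\tau(y)\chi^\tau(\tilde y)\psi^\tau(\tilde y)$ against the kernel
\[
(4\pi)^{-N}\exp\big(-(|\xi-y|^2+|y-\tilde y|^2)/4\big).
\]
For $|\xi|\le1$, this kernel and its $\xi$-derivatives up to order four are bounded by $Ce^{-c(|y|^2+|\tilde y|^2)}$. We conclude that
\begin{equation}\label{F}
|F_\tau-F_0|_{C^4(\{|\xi|\le1\})}\le C\tau^{1/4},\qquad |F_\tau(\xi)|\le C(1+|\xi|)^m\quad(\xi\in\re^N),
\end{equation}
where the second bound comes directly from that on $\psi^\tau$.

\textbf{Step 2. Integration in time.} By \eqref{F}, the range $\tau<|x|^2$ contributes $O(|x|^{m+2})$ to \eqref{sim}. Let $F_\tau^{[k]}$ be the homogeneous part of degree $k$ of the Taylor series of $F_\tau$ at $0$. For $\tau\ge|x|^2$,
\[
\tau^{m/2}F_\tau(x/\sqrt\tau)=\sum_{k=0}^{m+2}\tau^{(m-k)/2}F_\tau^{[k]}(x)+O(\tau^{-3/2}|x|^{m+3}).
\]
The remainder contributes $O(|x|^{m+2})$. For $k\le m+1$, the $k$-th term is integrable over $(0,T)$, and its integral is a polynomial in $x$. Its integral over $(0,|x|^2)$ is $O(|x|^{m+2})$. By \eqref{F}, the term $k=m+2$ contributes
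\[
F_0^{[m+2]}(x)\log(1/|x|^2)+O(|x|^{m+2}).
\]
It remains to show that $F_0^{[m+2]}=q$.

\textbf{Step 3. The half-space.} Let $p(s)=(4\pi)^{-1/2}e^{-s^2/4}$. For $k=0,1$ put
\[
\phi_k(s)=\int_{-\infty}^0p(s-t)\,t^k\,dt,\qquad G_k(s)=\int_{-\infty}^0p(s-t)\,\phi_k(t)\,dt .
\]
The heat flow in $x'$ preserves affine functions. Hence $F_0=\psi(0)G_0(x_N)$ if $m=0$, and $F_0=(\ell'\cdot x')G_0(x_N)+\ell_NG_1(x_N)$ if $m=1$. We have
\[
\phi_0'=-p,\qquad \phi_1'=\phi_0,\qquad \phi_1(0)=-2p(0),\qquad p'(0)=0,\qquad p''(0)=-p(0)/2 .
\]
Integration by parts gives
\begin{align*}
G_0''(0)&=\int_{-\infty}^0p''\phi_0=\int_{-\infty}^0p'p=\frac{p(0)^2}2=\frac1{8\pi},\\
G_1'''(0)&=-\int_{-\infty}^0p'''\phi_1=-p''(0)\phi_1(0)+\int_{-\infty}^0p''\phi_0=-\frac1{8\pi}.
\end{align*}
So $F_0^{[2]}=\psi(0)x_N^2/(16\pi)$ if $m=0$, and $F_0^{[3]}=x_N^2(\ell'\cdot x'-\frac13\ell_Nx_N)/(16\pi)$ if $m=1$. In both cases this is $q$.
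\end{proof}

We also use the following form of Puiseux's theorem (see \cite{KP}). \emph{Let $H\not\equiv0$ be real analytic near $0\in\re^2$. Let $\eta$ be continuous on $[0,s_0)$, with $\eta(0)=0$ and $H(s,\eta(s))=0$. Then, for some integer $k\ge1$ and all small $s>0$, $\eta(s)$ is the sum of a convergent power series in $s^{1/k}$.} Indeed, after dividing $H$ by a power of $s$, the Weierstrass preparation theorem reduces it to a polynomial in $\eta$. The roots of this polynomial are finitely many such series. Distinct ones differ for all small $s>0$, so by continuity $\eta$ coincides with one of them.

\begin{proof}[Proof of Proposition \ref{nodal}]
By \eqref{obl}, neither of the linear forms $\xi_N$ and $\ell\cdot\xi-\frac43\ell_N\xi_N$ vanishes identically on the hyperplane $\kappa^\perp$. Hence, for either value of $m$,
\[
\Xi=\{\xi\in\kappa^\perp:\ \xi_N>0,\ q(\xi)\ne0\}
\]
is a nonempty open cone in $\kappa^\perp$, and $\Xi+\re\kappa$ is a nonempty open cone in $\re^N$. Suppose that $h\not\equiv0$. Then there is $\xi\in\Xi$ such that the analytic function $H(s,\eta)=h(s\xi+\eta\kappa)$ is not identically zero near the origin.

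By \eqref{gram}, $\bar u$ is $C^1$ near the origin. The implicit function theorem gives a $C^1$ function $\eta$, with $\eta(0)=\eta'(0)=0$, such that $\bar u$ vanishes on the curve
\[
x(s)=s\xi+\eta(s)\kappa=s\xi+o(s).
\]
Since $\xi_N>0$, the point $x(s)$ lies outside $\overline{\cO_2}$ for small $s>0$. Therefore $H(s,\eta(s))=0$, and $x(s)$ is a convergent power series in some $s^{1/k}$. The same is then true of $(v-\alpha_2R)(x(s))$, where $R$ is the polynomial of Lemma \ref{log}.

On the other hand, the identity $\bar u(x(s))=0$ and Lemma \ref{log} give
\[
(v-\alpha_2R)(x(s))=\big(2\alpha_2q(\xi)+o(1)\big)\,s^{m+2}\log\frac1s\qquad(s\to0^+).
\]
A convergent power series in $s^{1/k}$ is either zero or asymptotic to a nonzero multiple of a power of $s$. Since $q(\xi)\neq0$, this is a contradiction.
\end{proof}

\end{document}
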